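# Simple versus linear binning in normal kernel bandwidth selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear binning is generally preferred to simple binning because, for a fixed sample size, its error vanishes faster as the grid is refined. We ask which rule best reproduces a selected bandwidth when the sample size $n$ also grows. We assume the normal kernel, a single bandwidth and a smooth, rapidly decreasing $d$-variate density. To reproduce the largest local minimiser of least-squares cross-validation to within a fixed fraction of its sampling error, linear binning needs of order $n^{1/4}$ grid points per unit length, whatever the dimension. Simple binning needs only order $n^{1/(d+4)}(\log n)^{1/2}$ for $d\le4$ and $n^{d/(4d+16)}$ for $d\ge5$. Exact constants are given. We also find an asymptotically best symmetric nonnegative rule of bounded range, when the ratio of bandwidth to binwidth lies between an explicit multiple of $(\log n)^{1/2}$ and a power of $n$. This rule is trapezoidal, and its reciprocal mean squared error is asymptotically the sum of those of simple and linear binning. Plug-in functional estimators are also treated.

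*Keywords:* Aliasing; Bandwidth selection; Binning rule; Cross-validation; Density estimation

## 1. Introduction

### 1.1. Motivation

Bandwidth selectors are commonly computed from grid counts. Simple binning moves each observation to the nearest grid point, and linear binning shares it among the surrounding ones. González-Manteiga et al. (1996) compared the two rules for the kernel functionals on which selectors are based. With the sample size and bandwidth fixed, and the binwidth $\delta$ tending to zero, they found mean squared errors of order $\delta^2$ for simple binning and $\delta^4$ for linear binning.

Their tables of minimum grid sizes nevertheless contain cases in which simple binning does better. They attributed these to the limit $\delta\to0$ not having taken effect. But the exceptions follow a pattern: among the 27 settings tabulated there are none at $n=100$, one at $n=1000$ and thirteen at $n=10\,000$. This raises the question of which rule should be used to select a bandwidth from a large sample, and whether the best rule is either of the two.

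We answer it for the normal kernel. At a fixed relative accuracy the usual ranking is eventually reversed, by a power of $n$ for cross-validation and by a density-free constant for plug-in functionals. The main cause is that the pieces of a shared observation interact with one another, which produces a bias. Trading this bias against rounding noise leads to an optimal rule lying between simple and linear binning.

The accuracy of binned density estimators has been studied by Jones (1989), Hall and Wand (1996) and Holmström (2000). General binning rules, and the fact that linear binning adds more smoothing than simple binning, come from that literature. Jones and Lotwick (1983) treat the binned empirical characteristic function. Binned selectors are developed by Wand (1994) and by Gramacki and Gramacki (2017), who examine the grid size by simulation. Silverman (1986) and Chiu (1991) show that rounding can make the global minimiser of cross-validation degenerate. In cosmology, Jing (2005) decomposes the mean of a binned power spectrum into an alias sum and a rule-dependent self-interaction term, and corrects for the latter. Our calculation of means uses the same decomposition. We know of no earlier work giving the asymptotic binning error of the selected bandwidth, the grid size it requires, or the rule that minimises it.

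Section 2 gives the error expansions and the optimal rule. Section 3 converts them into minimum grid sizes, and Section 4 draws conclusions. Proofs are in the appendices.

### 1.2. Notation

The Euclidean norm is $\|\cdot\|$, and the $L^q$ norm of a random variable is $\|\cdot\|_q$. For a function $u$ on $\mathbb R^d$ put
$$u_h(x)=h^{-d}u(x/h),\qquad R(u)=\int\|u(x)\|^2dx,\qquad \mathcal Fu(t)=\int e^{-it\cdot x}u(x)\,dx .$$
The standard $d$-variate normal density is $\phi$.

Throughout, $X_1,\dots,X_n$ is a random sample from a fixed density $f$ in the Schwartz class. That is, $f$ and all its derivatives decay faster than any power, as is true of finite normal mixtures. We write
$$\mu(dt)=(2\pi)^{-d}|\mathcal Ff(t)|^2dt,\qquad \mu_k=\int\|t\|^k\mu(dt),$$
so that $\mu_0=R(f)$ and $\mu_4=R(\Delta f)$, where $\Delta$ is the Laplacian. The grid is $\delta\mathbb Z^d$, with $\delta$ nonrandom. Limits are taken as $n\to\infty$ with $d$ fixed.

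## 2. Main results

### 2.1. Binning rules

Fix any $m\ge1$. A *rule* is a measurable function $w$ on $\mathbb R^d$ such that

- $\sum_{\ell\in\mathbb Z^d}w(x-\ell)=1$ for all $x$;
- $|w|\le m$, and $w$ vanishes outside $[-m,m]^d$;
- $w$ is unchanged almost everywhere by permutations and sign changes of the coordinates.

Its grid counts are $c_\ell=\sum_iw(X_i/\delta-\ell)$. Examples are the *trapezoidal rules*
$$w^{[s]}(x)=\prod_{j=1}^d\min\Big\{1,\Big(\frac12+\frac{1/2-|x_j|}{s}\Big)_+\Big\},\qquad 0<s\le1 .$$
These spread each observation uniformly over a cube of side $s\delta$ before applying simple binning, like the clouds of particle simulation (Hockney and Eastwood, 1981). Linear binning is $w^{[1]}$, and we let $w^{[0]}$ denote simple binning.

The mean displacement of an observation at $x$, in grid units, is $e(x)=\sum_\ell w(x-\ell)(\ell-x)$. Define
$$\varepsilon=\int_{[0,1]^d}e_1(x)^2dx,\qquad \nu=\frac12\sum_{k\in\mathbb Z^d}k_1^2\,(w*w)(k),\qquad \tau=\int x_1^2\,w(x)\,dx .$$
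Thus $\varepsilon$ measures how far observations are moved, and $\nu$ how widely they are split. A nonnegative rule cannot make both small.

**Proposition 1.** *Every nonnegative rule satisfies*
$$(12\varepsilon)^{1/2}+6\nu\ge1,\qquad \tau=\varepsilon+\nu\ge\tfrac1{12}.$$
*The rule $w^{[s]}$, $0\le s\le1$, has $\varepsilon=(1-s)^2/12$ and $\nu=s/6$, and so attains equality in the first inequality.*

### 2.2. Least-squares cross-validation

Let $L=\phi_{\sqrt2}-2\phi$. With the customary replacement of $n-1$ by $n$, the criterion and its binned version are
$$\mathrm{CV}(h)=\frac1{n^2}\sum_{i,j}L_h(X_i-X_j)+\frac{2\phi(0)}{nh^d},\qquad 
\widetilde{\mathrm{CV}}(h)=\frac1{n^2}\sum_{\ell,\ell'}L_h(\delta\ell-\delta\ell')c_\ell c_{\ell'}+\frac{2\phi(0)}{nh^d}.$$
Let $\hat h$ and $\tilde h$ be their largest local minimisers, taken to be zero if there is none. This standard convention (see Hall and Marron, 1991) avoids the degeneracy caused by ties. Let $h_0$ minimise the mean integrated squared error (MISE) of the unbinned density estimator. We apply the relative mean squared error of González-Manteiga et al. (1996) to the bandwidth itself:
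$$\mathrm{RMSE}(w)=E(\tilde h-\hat h)^2\big/E(\hat h-h_0)^2 .$$

Put $\rho(x)=-dL(x)-x\cdot\nabla L(x)$ and
$$b=\Big\{\frac{dR(\phi)}{n\mu_4}\Big\}^{1/(d+4)},\qquad \sigma_n^2=\frac{2\mu_0R(\rho)\,b^d}{\{d(d+4)R(\phi)\}^2}.$$
These are the familiar asymptotically optimal bandwidth and the asymptotic variance of $\hat h/h_0$ (Hall and Marron, 1987; Sain et al., 1994). We also need
$$\gamma=\frac{R(\nabla\rho)}{R(\rho)},\qquad \kappa=\frac{d+2}{d+4}\Big(2^{d/2+1}-\frac12\Big),\qquad \omega_n=\frac{\mu_6\,b^2}{(d+4)\kappa\mu_4},$$
$$\lambda=\frac b\delta,\qquad \lambda_n=\frac1{2\pi}\Big(\frac{d+8}{d+4}\log n\Big)^{1/2}.$$

**Theorem 1.** *We have $E(\hat h-h_0)^2\sim b^2\sigma_n^2$. For any fixed $\eta>0$ and $N>0$,*
$$\mathrm{RMSE}(w)=\{1+o(1)\}\left[\frac{2\gamma\varepsilon}{\lambda^2}+\frac{\kappa^2(\nu+\omega_n\tau)^2}{\sigma_n^2\lambda^4}\right]+O(n^{-N}),\tag{2.1}$$
*uniformly over nonnegative rules and binwidths with $\lambda\ge(1+\eta)\lambda_n$.*

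The first term is rounding noise, and it vanishes for linear binning. The second is a squared bias. Its $\nu$ part comes from the terms $i=j$, and its $\tau$ part from the extra smoothing of $f$. Although of higher order in $\delta$, this term is divided by $\sigma_n^2$, which tends to zero.

Since (2.1) is uniform in $w$, it can be optimised over rules that depend on $n$, $\delta$ and $f$.

**Theorem 2.** *Suppose that $(1+\eta)\lambda_n\le\lambda\le n^c$ for fixed $\eta,c>0$. Then*
$$\frac1{\inf_{w\ge0}\mathrm{RMSE}(w)}\ \sim\ \frac1{\mathrm{RMSE}(\text{simple})}+\frac1{\mathrm{RMSE}(\text{linear})},$$
*where the infimum is over all nonnegative rules. It is attained asymptotically by $w^{[s]}$ with*
$$s=\Big(1+\frac{\kappa^2}{6\gamma\sigma_n^2\lambda^2}\Big)^{-1}.\tag{2.2}$$

The optimal rule is thus close to simple binning when $\delta/b\ll\sigma_n$, and close to linear binning when $\delta/b\gg\sigma_n$. Where those two rules are equally accurate, it halves their mean squared error.

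### 2.3. Plug-in functionals

Let $r$ be a vector of nonnegative even integers with sum $p\ge4$. Plug-in selectors estimate $\theta=\int f^{(r)}f$ by
$$\hat\theta=n^{-2}\sum_{i,j}(\phi_g)^{(r)}(X_i-X_j).$$
Take the bandwidth $g$ that minimises $E(\hat\theta-\theta)^2$, and let $\tilde\theta$ be the binned version of $\hat\theta$. The case $p=4$ is the one tabulated by González-Manteiga et al. (1996). With $t^r=\prod_jt_j^{r_j}$, put
$$\psi=\int t^r\|t\|^2\mu(dt),\qquad v_n=2\mu_0R(\phi^{(r)})\,n^{-2}g^{-d-2p}.$$

**Theorem 3.** *Uniformly over nonnegative rules and $0<\delta\le g/\log n$,*
$$\frac{E(\tilde\theta-\hat\theta)^2}{E(\hat\theta-\theta)^2}\ \sim\ (d+2p)\,\varepsilon\,\frac{\delta^2}{g^2}+\Big(\tau+\frac{d+p}2\,\nu\Big)^2\frac{\psi^2\delta^4}{v_n}.\tag{2.3}$$

## 3. Minimum grid sizes

Define the minimum grid size, per unit length in each direction, by
$$M^*(\alpha)=\inf\{M>0:\ \mathrm{RMSE}\le\alpha\ \text{ for all }\delta\le1/M\}.$$
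Requiring accuracy on all finer grids excludes accidental cancellations between biases.

**Theorem 4.** *Consider cross-validation, with $\alpha\in(0,1)$ and the rule $w$ not depending on $n$.*

(a) *If $w$ is nonnegative and $\nu>0$, as for linear binning, then*
$$M^*(\alpha)\sim b^{-1}(\kappa\nu/\sigma_n)^{1/2}\alpha^{-1/4}\ \asymp\ n^{1/4}.$$

(b) *For simple binning,*
$$M^*(\alpha)\sim\begin{cases}b^{-1}\lambda_n\ \asymp\ n^{1/(d+4)}(\log n)^{1/2},&d\le4,\\[2pt] b^{-1}\{\kappa\omega_n/(12\sigma_n)\}^{1/2}\alpha^{-1/4}\ \asymp\ n^{d/(4d+16)},&d\ge5.\end{cases}$$

(c) *Every nonnegative rule has $\liminf M^*(\alpha)/M^*_{\rm simple}(\alpha)\ge1$. For $d\le4$ this also holds for rules with negative weights.*

(d) *If $d\le4$ and $n^{-1}\sum_k(w*w)(k)\{L_h(\delta k)-L_h(0)\}$ is subtracted from $\widetilde{\mathrm{CV}}(h)$, then every rule has $M^*(\alpha)\sim b^{-1}\lambda_n$.*

For bivariate data, the number of grid points per unit area is therefore of order $n^{1/2}$ for linear binning and $n^{1/3}\log n$ for simple binning. For $d\ge5$, linear binning eventually needs more grid points per unit volume than there are observations. For $d\le4$, part (c) shows that no fixed higher-order rule improves on simple binning. Part (d) shows that a self-interaction correction of the kind used by Jing (2005) brings the other rules level with it.

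The next result locates the point at which the ranking changes, and gives the corresponding comparison for plug-in functionals.

**Corollary 1.** (a) *For cross-validation, let $\alpha_n=(\gamma\sigma_n/\kappa)^2$. For each fixed $y>0$,*
$$M^*_{\rm linear}(y\alpha_n)\big/M^*_{\rm simple}(y\alpha_n)\to y^{1/4}.$$

(b) *If RMSE is instead taken to be the left side of (2.3), then for fixed $\alpha\in(0,1)$,*
$$M^*_{\rm linear}(\alpha)\big/M^*_{\rm simple}(\alpha)\to(d+p+2)^{1/2}.$$

For the univariate and bivariate examples of González-Manteiga et al. (1996), the limit in (b) is $\sqrt7$ and $\sqrt8$ respectively, whatever the density. Their entries for simple binning use only the $\delta^2$ term of the error. In large samples it is the $\delta^4$ term that determines the grid size for both rules.

Table 1 shows the break-even tolerance $\alpha_n$ for the standard normal density. It uses the formulae
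$$R(\rho)=d(d+2)R(\phi)\Lambda(d/2+2),\qquad \gamma=(d/2+2)\,\frac{\Lambda(d/2+3)}{\Lambda(d/2+2)},$$
where $\Lambda(x)=1-2(2/3)^x+2^{-x}$. These follow from (A.1) below and Parseval's identity. The entries are leading-order values, not exact finite-sample ones.

**Table 1.** Tolerance $\alpha_n$ above which simple binning needs the smaller grid for cross-validation ($f=\phi$)

| $d$ | $\gamma$ | $\kappa$ | $n=100$ | $n=1000$ | $n=10\,000$ |
|---|---|---|---|---|---|
| 1 | 3.35 | 1.40 | 0.26 | 0.17 | 0.10 |
| 2 | 3.76 | 2.33 | 0.033 | 0.015 | 0.0071 |
| 3 | 4.18 | 3.68 | 0.0067 | 0.0025 | 0.00093 |
| 4 | 4.60 | 5.63 | 0.0017 | 0.00054 | 0.00017 |

At the 1% level, these values favour linear binning for univariate samples of ordinary size. They favour simple binning in two dimensions from a few thousand observations, and in three and four dimensions at all the sample sizes shown.

## 4. Conclusions

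In the setting studied here, the advantage of linear binning for cross-validation is confined to tolerances below a constant multiple of the relative variance of the selector. At any fixed tolerance, simple binning eventually needs a much smaller grid. A trapezoidal rule is asymptotically at least as accurate as both, and touches no more grid points per observation than linear binning.

Since $\lambda_n$ grows very slowly, the noise term in (2.1) should not be neglected when choosing a grid in practice. The optimal $s$ depends on $f$ through $R(f)$ and $R(\Delta f)$, and we have not analysed the effect of estimating these. Other kernels, bandwidth matrices and data-dependent grids are also outside our results.

## Appendix A. Proof of Theorem 1

Let $\mathcal G_p$ be the class of nonzero functions $G$ with
$$\mathcal FG(t)=P_1(t)e^{-\|t\|^2/2}+P_2(t)e^{-\|t\|^2}=O(\|t\|^p),$$
where $P_1$ and $P_2$ are real even polynomials. A dot denotes $h\,\partial/\partial h$. Applied to $G_h$ it gives $(\dot G)_h$, where $\mathcal F\dot G(t)=t\cdot\nabla\mathcal FG(t)$, so that $\dot G\in\mathcal G_p$. In particular $\rho=\dot L$ belongs to $\mathcal G_4$, since
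$$\mathcal F\rho(t)=2\|t\|^2\big(e^{-\|t\|^2/2}-e^{-\|t\|^2}\big)=\|t\|^4+O(\|t\|^6).\tag{A.1}$$
Note that $\mathcal F\rho\ge0$. For $G\in\mathcal G_p$ define
$$\tilde G(x,y)=\sum_{\ell,\ell'}w(x/\delta-\ell)\,w(y/\delta-\ell')\,G_h(\delta\ell-\delta\ell'),$$
$$T=n^{-2}\sum_{i,j}G_h(X_i-X_j),\qquad \tilde T=n^{-2}\sum_{i,j}\tilde G(X_i,X_j).$$
With $z=\delta/h$, put
$$A=\sum_{j\in\mathbb Z^d\setminus\{0\}}\int\mathcal FG(2\pi j/z-ht)\,\mathcal Fw(\delta t)^2\mu(dt),\qquad \beta(z)=\sum_k(w*w)(k)\{G(zk)-G(0)\},$$
$$a=\exp\{-2\pi^2(1-\eta')z^{-2}\}+\delta^N .$$
Here $\eta'\in(0,1)$ may be fixed as small, and $N$ as large, as we please. The moments of $T$ and $\tilde T$ are given by Lemma 1 below.

It suffices to consider arbitrary sequences of rules and binwidths. For later use, Steps 1 and 2 allow negative weights and assume only that $\lambda\ge0.95\lambda_n$.

Let $S=h\,\mathrm{CV}'(h)$ and $\tilde S=h\,\widetilde{\mathrm{CV}}{}'(h)$. These are obtained from $T$ and $\tilde T$, with $G=\rho$, by subtracting $2d\phi(0)/(nh^d)$. Hence
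$$h^{-4}ES(h)=(1-n^{-1})I(h)-\mu_4(b/h)^{d+4},\qquad I(h)=h^{-4}\int\mathcal F\rho(ht)\,\mu(dt).\tag{A.2}$$
The function $I$ is continuous and positive, with $I(0+)=\mu_4$. Put $\xi_n=(d+4)\mu_4b^4$, so that
$$\xi_n\sigma_n=\{2\mu_0R(\rho)\}^{1/2}n^{-1}b^{-d/2}\ \asymp\ b^{4+d/2}\ \asymp\ e^{-2\pi^2\lambda_n^2}.\tag{A.3}$$

We also have the exact formula
$$\mathrm{MISE}(h)=\frac{R(\phi)}{nh^d}+\int\big(1-e^{-h^2\|t\|^2/2}\big)^2\mu(dt)-\frac1n\int e^{-h^2\|t\|^2}\mu(dt).$$
The middle term is increasing in $h$ and asymptotic to $\mu_4h^4/4$ as $h\to0$, so $h_0\sim b$. Comparing $\mathrm{MISE}'(h_0)=0$ with (A.2) gives $ES(h_0)=O(n^{-1})=o(\xi_n\sigma_n)$.

*Step 1: location of the minimisers.* Let $\varphi(t)=n^{-1}\sum_\ell c_\ell e^{i\delta t\cdot\ell}$ and $W=1+n^{-1}\sum_i\|X_i\|$. Then $|\varphi(t)-1|\le CW\|t\|$ for a constant $C$, and
$$h^d\tilde S(h)=(2\pi)^{-d}\int\mathcal F\rho(t)\,|\varphi(t/h)|^2dt-2d\phi(0)/n .$$
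If $h\ge2CW$, then $|\varphi(t/h)|\ge\frac12$ on the unit ball, so $\tilde S(h)>0$ once $n$ exceeds a nonrandom bound. The same is true of $S$.

Both criteria are analytic in $h>0$. It follows that $\hat h$ and $\tilde h$ are well defined, are at most $2CW$, and have bounded moments of every order. Put $H=2C(EW+1)$. Since $X_1$ has all moments, $P(2CW>H)=O(n^{-N})$ for every $N$.

Because $0.95^2(4+d/2)>4$, (A.3) allows us to fix $\zeta>0$ and $\eta'$ such that $a=O(h^4z^2)$ on $[be^{-\zeta},H]$. On this interval $z\to0$ uniformly and $n^{-1}h^{-d}=O(h^4)$. Lemma 1(a) therefore gives $E(\tilde S-S)=o(h^4)$ uniformly.

Let $Y(h)=h^{-4}\{\tilde S(h)-E\tilde S(h)\}$. Lemma 1(b), applied to $\rho$ and $\dot\rho$, shows that $\|Y\|_q$ and $\|\dot Y\|_q$ are $O(b^{d/2})$ on this interval. Thus
$$\big\|\sup|Y|\big\|_q\le\|Y(H)\|_q+\int_{be^{-\zeta}}^H\|\dot Y(h)\|_q\,\frac{dh}h=O(b^{d/2}\log n).$$
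As $q$ is arbitrary, $\sup|Y|\le b^{d/4}$ with probability $1-O(n^{-N})$. The same argument applies with $S$ or $\dot S$ in place of $\tilde S$. Let $\Omega$ be the event that these three bounds hold and $2CW\le H$.

On $\Omega$, both $h^{-4}S$ and $h^{-4}\tilde S$ equal $I(h)-\mu_4(b/h)^{d+4}+o(1)$ uniformly on $[be^{-\zeta},H]$, and both are positive beyond $H$. So there is a nonrandom $\zeta_n\to0$ such that both are negative at $be^{-\zeta_n}$ and positive on $[be^{\zeta_n},\infty)$. Therefore $\hat h$ and $\tilde h$ lie in
$$J=[be^{-\zeta_n},be^{\zeta_n}]$$
on $\Omega$. We enlarge $\zeta_n$, if necessary, so that $h_0\in J$.

*Step 2: linearisation.* This step follows the approach of Hall and Marron (1987). By (A.1) and (A.2), $E\dot S\sim\xi_n$ uniformly on $J$. Hence $\dot S\sim\xi_n$ uniformly on $J$ when $\Omega$ occurs. Put $D=\tilde S-S$. Since $S(\hat h)=0$ and $S(\tilde h)=-D(\tilde h)$, the mean value theorem gives, on $\Omega$,
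$$\hat h-h_0=-\{1+o(1)\}\,bS(h_0)/\xi_n,\qquad \tilde h-\hat h=-\{1+o(1)\}\,bD(\tilde h)/\xi_n .$$
The $o(1)$ terms have nonrandom bounds.

The variables $\hat h$, $\tilde h$, $S(h_0)$ and $D(b)$ have bounded fourth moments. The complement of $\Omega$ therefore contributes $O(n^{-N})$ to their second moments, for every $N$. Lemma 1(c) gives $\mathrm{Var}\,S(h_0)\sim\xi_n^2\sigma_n^2$, which proves that $E(\hat h-h_0)^2\sim b^2\sigma_n^2$.

Let $h'$ equal $\tilde h$ on $\Omega$ and $b$ elsewhere. Write $\bar D(h)=ED(h)$ and $Z(h)=D(h)-\bar D(h)$. By Lemma 1(c),
$$\frac{\|Z(b)\|_2}{\xi_n\sigma_n}=\{1+o(1)\}\frac{(2\gamma\varepsilon)^{1/2}}\lambda+O(\lambda^{-2}).\tag{A.4}$$
The same result for $\dot\rho$ gives
$$\|Z(h')-Z(b)\|_2\le\int_J\|\dot Z(h)\|_2\frac{dh}h=O\{\zeta_n\xi_n\sigma_n(\varepsilon^{1/2}\lambda^{-1}+\lambda^{-2})\}.$$
Consequently
$$\mathrm{RMSE}^{1/2}=\{1+o(1)\}\frac{\|\bar D(h')+Z(b)\|_2}{\xi_n\sigma_n}+o(\varepsilon^{1/2}\lambda^{-1}+\lambda^{-2})+O(n^{-N}).\tag{A.5}$$

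*Step 3: the bias.* Now let $\lambda\ge(1+\eta)\lambda_n$. Taking $\eta'$ small and $N$ large, (A.3) shows that, for any rule,
$$A=O(a)=o(\xi_n\sigma_n\lambda^{-2})\quad\text{uniformly on }J.\tag{A.6}$$
Direct differentiation gives
$$\Delta\rho(0)=-(d+2)\Delta L(0)=-d(d+4)R(\phi)\kappa .$$
For $w\ge0$, Lemma 1(a) and (A.1) now yield, uniformly on $J$,
$$\bar D(h)=-\{1+o(1)\}\,\xi_n\kappa(\nu+\omega_n\tau)\lambda^{-2}+o(\xi_n\sigma_n\lambda^{-2}).$$

By Proposition 1, $\max(\varepsilon,\nu)\ge1/24$, so $\lambda^{-4}$ is negligible compared with the bracket in (2.1). Since $EZ(b)=0$, substituting the last display and (A.4) into (A.5) proves (2.1). ∎

**Lemma 1.** *Let $G\in\mathcal G_p$, $\delta\le\min(h,1)$, $nh^d\ge1$ and $h\le H$, with $H$ fixed. The following statements hold uniformly over rules.*

(a) *We have $A=O(a)$, $\beta(z)=O(z^2)$ and*
$$E(\tilde T-T)=(1-n^{-1})\Big\{A-\tau\delta^2\int\mathcal FG(ht)\|t\|^2\mu(dt)\Big\}+\frac{\beta(z)}{nh^d}+O(h^p\delta^4).$$
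*If $w\ge0$, then $\beta(z)=\nu z^2\{\Delta G(0)+O(z^2)\}$.*

(b) *If $a=O(h^pz^2)$, then for each $q\ge4$ both $\|T-ET\|_q$ and $\|\tilde T-E\tilde T\|_q$ are $O(n^{-1}h^{-d/2}+n^{-1/2}h^p)$.*

(c) *If, in addition, $h\to0$, $z\to0$ and $nh^{d+2p}\to0$, then $\mathrm{Var}\,T\sim2\mu_0R(G)n^{-2}h^{-d}$ and*
$$\{\mathrm{Var}(\tilde T-T)\}^{1/2}=n^{-1}h^{-d/2}\big[\{1+o(1)\}\{4\varepsilon\mu_0R(\nabla G)\}^{1/2}z+O(z^2)\big].$$

**Proof.** For a Schwartz function $u$, Poisson summation gives
$$\delta^d\sum_kG_h(\delta k)u(\delta k)=(2\pi)^{-d}\sum_j\int\mathcal FG(2\pi j/z-ht)\,\mathcal Fu(t)\,dt .\tag{A.7}$$
The term $j=0$ is $\int G_hu$. We claim that if $|\mathcal Fu|\le C|\mathcal Ff|$, the other terms total $O(a)$.

For $\|t\|\le\eta'/\delta$ and $j\ne0$ we have $\|2\pi j/z-ht\|\ge(2\pi-\eta')\|j\|/z$, so that
$$|\mathcal FG(2\pi j/z-ht)|\le C\exp\{-2\pi^2(1-\eta')\|j\|^2z^{-2}\}.$$
On the remaining region, the sum of $|\mathcal FG(2\pi j/z-ht)|$ over $j$ is bounded and $|\mathcal Ff|$ has integral $O(\delta^N)$. This proves the claim.

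(a) Put $\bar f=f*w_\delta$. Then $Ew(X_1/\delta-\ell)=\delta^d\bar f(\delta\ell)$, so
$$E\tilde G(X_1,X_2)=\delta^d\sum_kG_h(\delta k)\Big\{\delta^d\sum_\ell\bar f(\delta\ell)\bar f(\delta\ell+\delta k)\Big\}.$$
Each derivative of $x\mapsto\bar f(x)\bar f(x+y)$ is bounded in $L^1$, uniformly in $y$, $\delta$ and $w$. By Poisson summation, the expression in braces is therefore $u(\delta k)+O(\delta^N)$, where $u(y)=\int\bar f(x)\bar f(x+y)\,dx$.

Now $\mathcal Fu(t)=|\mathcal Ff(t)|^2\mathcal Fw(\delta t)^2$, and $\delta^d\sum_k|G_h(\delta k)|$ is bounded. So (A.7) gives $A=O(a)$ and
$$E\tilde G(X_1,X_2)=\int\mathcal FG(ht)\,\mathcal Fw(\delta t)^2\mu(dt)+A+O(\delta^N).$$
We also have $EG_h(X_1-X_2)=\int\mathcal FG(ht)\mu(dt)$. Since $\int w=1$ and $w$ is symmetric, $\mathcal Fw(t)^2=1-\tau\|t\|^2+O(\|t\|^4)$. This accounts for the terms $i\ne j$.

For the diagonal terms, since $G$ is even,
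$$\tilde G(x,x)-G_h(0)=h^{-d}\sum_k\{G(zk)-G(0)\}\sum_\ell w(x/\delta-\ell)w(x/\delta-\ell-k)=O(h^{-d}z^2).\tag{A.8}$$
The density of $X_1/\delta$ modulo $\mathbb Z^d$ is $1+O(\delta^N)$, again by Poisson summation. Thus (A.8) has mean $h^{-d}\{\beta(z)+O(\delta^N)\}$ at $x=X_1$. Taking $N\ge p+4$ gives the stated expansion.

The last assertion follows from Taylor's theorem. Indeed $\sum_k(w*w)(k)kk^T$ is $2\nu$ times the identity, and $\sum_k(w*w)(k)\|k\|^4=O(\nu)$ when $w\ge0$.

(b) Let $U(x,y)=\tilde G(x,y)-G_h(x-y)$ and $\Psi(x)=(1+\|x\|)^{-d-1}$. Taylor's theorem gives
$$U(x,y)=z\,(\nabla G)_h(x-y)\cdot\{e(x/\delta)-e(y/\delta)\}+O\{z^2\Psi_h(x-y)\}.\tag{A.9}$$
In particular $|\tilde G(x,y)|\le C\Psi_h(x-y)$.

By Fourier inversion, $\chi=G_h*f$ and each of its derivatives are uniformly $O(h^p)$. Applying (A.7) with $u(y)=\bar f(\delta\ell-y)$, we obtain
$$\begin{aligned}E\tilde G(x,X_1)&=\sum_\ell w(x/\delta-\ell)(\chi*w_\delta)(\delta\ell)+O(a)\\&=\chi(x)+\delta\nabla\chi(x)\cdot e(x/\delta)+O(h^p\delta^2+a).\end{aligned}\tag{A.10}$$

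Split $\tilde T-E\tilde T$ into its diagonal part and the linear and degenerate parts of the Hoeffding decomposition. The first two are sums of independent bounded centred variables. By (A.8) and (A.10), their $L^q$ norms are $O(n^{-3/2}h^{-d}z^2)=O(n^{-1}h^{-d/2}z^2)$ and $O(n^{-1/2}h^p)$ respectively.

For a symmetric degenerate kernel $K=K(X_1,X_2)$ and $q\ge2$, the Rosenthal inequality for U-statistics (see Giné et al., 2000, Section 2) states that
$$E\Big|\sum_{i\ne j}K(X_i,X_j)\Big|^q\le C_q\Big[n^q(EK^2)^{q/2}+n^{1+q/2}E\big\{E(K^2\mid X_1)^{q/2}\big\}+n^2E|K|^q\Big].$$
Here $|K|$ and $E(K^2\mid X_1)$ are $O(h^{-d})$. For $q\ge4$ and $nh^d\ge1$, the right side is therefore $O(n^qh^{-dq/2})$. This proves (b) for $\tilde T$, and the same argument applies to $T$.

(c) For any square-integrable symmetric kernel $K$,
$$\mathrm{Var}\Big\{n^{-2}\sum_{i\ne j}K(X_i,X_j)\Big\}=2n^{-2}(1-n^{-1})EK^2+O\big[n^{-1}E\{E(K\mid X_1)^2\}\big].$$
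For $K=G_h(X_1-X_2)$ we have $EK^2\sim h^{-d}\mu_0R(G)$, and the remainder is $O(n^{-1}h^{2p})=o(n^{-2}h^{-d})$. This gives $\mathrm{Var}\,T$.

For $K=U$, (A.10) shows that the remainder is $o\{n^{-2}h^{-d}(\varepsilon z^2+z^4)\}$. The diagonal part was bounded in (b), and the remainder in (A.9) has $L^2$ norm $O(z^2h^{-d/2})$. It remains to find the second moment of the main term of (A.9).

By symmetry, the periodic function $e$ has mean zero, and its covariance matrix over a unit cell is $\varepsilon$ times the identity. So, on each product of two grid cells, the outer product of $e(x/\delta)-e(y/\delta)$ with itself averages to $2\varepsilon$ times the identity. On such a product of cells, the matrix
$$\Phi(x,y)=(\nabla G)_h(x-y)\,(\nabla G)_h(x-y)^Tf(x)f(y)$$
oscillates by $O\{z\Psi_h(x-y)^2\Psi(x)\}$. Summing over cells, the required second moment is
$$z^2\Big\{2\varepsilon\iint\operatorname{tr}\Phi+O(\varepsilon zh^{-d})\Big\}=\{1+o(1)\}\,2\varepsilon z^2h^{-d}\mu_0R(\nabla G).$$
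This completes the proof. ∎

## Appendix B. Proofs of the remaining results

**Proof of Proposition 1.** For $x\in[0,1]^d$, regard the weights $w(x-\ell)$ as a probability distribution for $\ell$. Let $y(x)$ and $v(x)$ be the mean and variance of $\ell_1$. Integrating over the unit cube gives $\varepsilon=\int(y-x_1)^2$, $\nu=\int v$ and $\tau=\varepsilon+\nu$.

Since $\ell_1$ is integer valued, $v\ge\langle y\rangle(1-\langle y\rangle)$, where $\langle y\rangle$ is the fractional part of $y$. For $0<s\le1$ consider
$$y\mapsto(y-x_1)^2+(1-s)\langle y\rangle(1-\langle y\rangle).$$
Outside $[0,1]$ this exceeds its value at the nearer endpoint, and on $[0,1]$ it is a convex quadratic. It is therefore minimised at the point of $[0,1]$ closest to $\frac12+(x_1-\frac12)/s$.

That point is the mean under $w^{[s]}$, for which $v=y(1-y)$. Direct integration gives the stated constants for $w^{[s]}$. Hence every nonnegative rule satisfies
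$$\varepsilon+(1-s)\nu\ge(1-s)^2/12+(1-s)s/6,$$
and this extends to $s=0$ by continuity. Taking $s=\min(6\nu,1)$ gives $12\varepsilon\ge(1-s)^2$, which is the first inequality. It also gives $\tau\ge(1-s)^2/12+s/6\ge1/12$. ∎

**Proof of Theorem 2.** Put $V=\gamma/(6\lambda^2)$, $B=\kappa^2/(36\sigma_n^2\lambda^4)$ and $\omega=\omega_n/2$, so that $\omega\to0$. The bracket in (2.1) is
$$F(w)=12\varepsilon V+B(6\nu+12\tau\omega)^2 .$$
Since $\lambda\le n^c$, the term $O(n^{-N})$ is negligible, and $\mathrm{RMSE}(w)\sim F(w)$ uniformly.

Simple binning has $F=V+B\omega^2$, and linear binning has $F\sim B$. The reciprocal of the sum of their reciprocals is therefore asymptotic to
$$F_0=VB/(V+B)+B\omega^2 .$$
For any nonnegative rule, Proposition 1 with $s=\min(6\nu,1)$ gives
$$F(w)\ge V(1-s)^2+B(s+\omega)^2\ge V(1-s)^2+Bs^2+B\omega^2\ge F_0 .$$

Conversely, (2.2) says that $s=V/(V+B)$. For this value,
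$$F(w^{[s]})=V(1-s)^2+B\{s+(1+s^2)\omega\}^2=F_0+O(Bs\omega).$$
As $Bs\le F_0$, this is asymptotic to $F_0$. ∎

**Proof of Theorem 3.** Take $G=(-1)^{p/2}\phi^{(r)}$. Then $\mathcal FG(t)=t^re^{-\|t\|^2/2}$, so $G\in\mathcal G_p$. The formulae for normal moments give
$$G(0)>0,\qquad \Delta G(0)=-(d+p)G(0),\qquad R(\nabla G)=(p+d/2)R(G).$$
Up to the sign $(-1)^{p/2}$, the estimator with bandwidth $h$ is $h^{-p}T$. Its bias is
$$\frac{G(0)}{nh^{d+p}}+\int t^r\big\{(1-n^{-1})e^{-h^2\|t\|^2/2}-1\big\}\mu(dt)=\frac{G(0)}{nh^{d+p}}-\frac{\psi h^2}2+O(h^4+n^{-1}).$$

The left side is decreasing in $h$. It vanishes at a point asymptotic to $g_0=\{2G(0)/(n\psi)\}^{1/(d+p+2)}$. Outside any fixed relative neighbourhood of $g_0$, its square is at least a constant times $g_0^4$. For $h\sim g_0$, Lemma 1(c) shows that the variance is asymptotic to $2\mu_0R(G)n^{-2}g_0^{-d-2p}$, which is of order $g_0^{d+4}$. Hence $g\sim g_0$ and $E(\hat\theta-\theta)^2\sim v_n$.

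At $h=g$, the condition $\delta\le g/\log n$ gives $a=O(\delta^N)$. Since $G(0)/(ng^{d+p+2})\sim\psi/2$, Lemma 1(a) yields
$$g^{-p}E(\tilde T-T)\sim-\psi\delta^2\{\tau+\tfrac12(d+p)\nu\}.$$
By Lemma 1(c), the standard deviation of $\tilde\theta-\hat\theta$, divided by $v_n^{1/2}$, is
$$\{1+o(1)\}\{(d+2p)\varepsilon\}^{1/2}z+O(z^2).$$
The last remainder is negligible because $\tau\ge1/12$ and $\delta^4/v_n\asymp z^4g^{-d}$. ∎

**Proof of Theorem 4 and Corollary 1.** The leading expressions in (2.1) and (2.3) have the form $C_1\delta^2+C_2\delta^4$, with nonnegative coefficients depending on $n$. Let $\delta_*$ make this expression equal to the tolerance. If the expansion is valid for all $\delta\le2\delta_*$, its uniformity implies that $M^*\sim1/\delta_*$.

This applies in each of the following cases, since the ratio of bandwidth to $\delta_*$ grows like a power of $n$.

- In Theorem 4(a), and in (b) for $d\ge5$, the $\delta^2$ term tends to zero at $\delta_*$. Solving for the $\delta^4$ term gives the stated formulae. Part (c) for $d\ge5$ follows in the same way, since $\nu+\omega_n\tau\ge\omega_n/12$.
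- In Corollary 1(a), with $\alpha=y\alpha_n$, the solutions satisfy $\lambda^2\sim\gamma/(6\alpha)$ for simple binning and $\lambda^2\sim\kappa/(6\sigma_n\alpha^{1/2})$ for linear binning. The second value divided by the first is $y^{1/2}$.
- In Corollary 1(b) the $\delta^2$ term again tends to zero. The factor $\tau+(d+p)\nu/2$ is $1/12$ for simple binning and $(d+p+2)/12$ for linear binning.

It remains to prove Theorem 4(b)–(d) for $d\le4$. Let $w$ be any fixed rule, $G=\rho$ and $\lambda\ge0.95\lambda_n$. The terms $O(b^4\delta^2)$ in Lemma 1(a) are $O(b^6\lambda^{-2})=o(\xi_n\sigma_n)$, because $d\le4$. Thus, uniformly on $J$,
$$\bar D(h)=(1-n^{-1})A+n^{-1}h^{-d}\beta(z)+o(\xi_n\sigma_n).$$
Also $\|Z(b)\|_2=o(\xi_n\sigma_n)$ by (A.4).

Suppose first that $\beta\equiv0$. This is the case for simple binning, where $(w*w)(k)=0$ for $k\ne0$. By (A.5) and (A.6), $\mathrm{RMSE}\to0$ uniformly for $\lambda\ge(1+\eta)\lambda_n$.

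Now take $\lambda=(1-\eta)\lambda_n$ with $0<\eta\le0.05$. Every term of $A$ is nonnegative, by (A.1). Retaining only $j=(1,0,\dots,0)$ and $\|t\|\le1$ gives
$$A\ge\exp[-2\pi^2\lambda^2\{1+o(1)\}]\quad\text{uniformly on }J.$$
By (A.3) and (A.5), $\mathrm{RMSE}\to\infty$. As $\eta$ is arbitrary, $M^*(\alpha)\sim\lambda_n/b$, which proves (b).

If $\beta\not\equiv0$ then, since $\beta$ is entire, $|\beta(z)|\ge Cz^k$ for small $z>0$ and some $C,k>0$. At $\lambda=2\lambda_n$, it follows from (A.6) that $\inf_J|\bar D|$ is at least a constant times $b^4(\log n)^{-k/2}$. Hence $\mathrm{RMSE}\to\infty$, and $M^*(\alpha)\ge2\lambda_n/b$ for large $n$. Together with the previous case this proves (c).

Finally, the correction in (d) subtracts the nonrandom quantity $n^{-1}h^{-d}\beta(z)$ from $\tilde S$. This is $O(n^{-1}h^{-d}z^2)$, so Steps 1 and 2 of Appendix A are unaffected. The argument for $\beta\equiv0$ then applies. ∎
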